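\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\T}{\mathsf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Spec}{\mathscr{S}}
\newcommand{\define}{\triangleq}
\newcommand{\kn}[1]{\|#1\|_{(k)}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{The Complexity--Performance Trade-Off in Data-Driven\\ LTI Control of Randomly Oriented Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

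\begin{document}
\maketitle

\begin{abstract}
Tuning regulators are attractive because they use little knowledge of the plant. We ask how much knowledge, and how much wiring, a prescribed performance actually requires. We consider linear time-invariant (LTI) controllers of any order, and a network of $n$ agents with arbitrary strictly proper dynamics whose modes have a uniformly random orientation. The specification may be any convex set of closed-loop maps with bounded gain and bounded frequency derivative. For large $n$, and up to an arbitrarily small slack in the specification, we show that the information about the orientation which is necessary and sufficient is of order $nk$. Here $k$ is the least rank of a correction that must be added to $n$ copies of one local controller. The constants depend on the slack, the two bounds and the number of channels per agent, but not on $n$ or the plant. In the same sense, this local-plus-low-rank architecture matches any block diagram with $N\geq n$ scalar blocks, using $\mathcal{O}(N\log n)$ blocks. For stable reciprocal plants with well-conditioned DC gain and constant disturbances, we deduce that a single-gain tuning regulator uses the least possible information, up to a constant factor.
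\end{abstract}

\section{Introduction}

A stable single-loop process can be regulated against constant disturbances once the sign of its DC gain is known. Davison's tuning regulator \cite{Davison} carries this idea to multivariable plants. Chen and Simpson-Porco \cite{CSP} streamlined it into the \emph{single-gain tuning regulator} (SGTR), which is built from open-loop frequency response samples and has one adjustable gain. They regard the SGTR as a starting point for exploring the trade-off between complexity and performance in data-driven control.

For a plant with $n$ loops, however, the samples consist of order $n^2$ numbers, and the resulting gain connects every sensor to every actuator. At the other extreme, one may install $n$ copies of a single local controller. Between the two lie heterogeneous decentralized controllers, sparse controllers, and dense controllers computed from coarse data. These are hard to compare. Most specifications are convex in the closed-loop map \cite{BB}, but structural constraints on the controller destroy this convexity except in special cases \cite{RL}.

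Several parts of the picture are known. When interactions decay in space, localized controllers are nearly optimal \cite{Shin,Zhou}. Performance limits on lattices have been derived for controllers that share the symmetry of the lattice \cite{Tegling}. If identical local controllers are \emph{imposed}, design reduces to simultaneous control of the network modes \cite{FM}. A local controller with a low-rank correction is exactly optimal for certain linear-quadratic coordination problems \cite{MM}. Knowledge of the plant has been quantified through metric entropy \cite{Zames}, finite controller coverings \cite{Anderson}, limited model information \cite{Farokhi}, and statistical decision theory \cite{He}. These results do not determine the least data or wiring needed for a general plant and specification when the controller may be heterogeneous and of any order. Our objective is to do so for networks whose modes are in generic position relative to the agents.

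\emph{Contributions:} Take any strictly proper LTI network and rotate its agent coordinates by a uniformly random orthogonal matrix. Let $\Spec$ be a convex set of closed-loop maps with bounded gain and frequency derivative, and let $\Spec_\delta$ be its $\delta$-neighbourhood in $\mathcal{H}_\infty$. Let $\I(\Spec)$ be the least information about the rotation from which an LTI controller meeting $\Spec$ can be designed. Let $\varrho(\Spec)$ be the least rank of $L$ such that a controller $c\otimes I_n+L$ meets $\Spec$. Theorem~\ref{Thm:Info} states that, for large $n$,
\[
n\,\varrho(\Spec_\delta)\leq K\delta^{-5}\,\I(\Spec),
\qquad
\I(\Spec_\delta)\leq K\delta^{-3}\,n\,\varrho(\Spec),
\]
where $K$ is independent of $n$ and of the plant. The trade-off curve is therefore governed by a single rank, at every level of complexity from zero to $n^2$. Theorem~\ref{Thm:Wiring} is the corresponding statement for wiring, up to a logarithm. Both results preserve exact output regulation. For reciprocal plants and constant disturbances we evaluate the curve in terms of the inertia of the DC gain, and find that an SGTR attains it (Corollary~\ref{Cor:SGTR}). We also show that the reduction to simultaneous control of the modes, usually a consequence of assuming identical controllers, is forced when information is scarce (Corollary~\ref{Cor:Modal}).

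The main step is to average closed-loop maps over orientations. Such an average is always the closed loop of some centralized controller, and we show that this controller is nearly local. This is a counterpart of subordination in free probability \cite{Biane,Voiculescu}, and differentiating along the group is the device used for Hermitian matrices in \cite{PV}. Here the argument must work without self-adjointness, on exponentially small sets of orientations, and must return a rational controller that stabilizes and regulates exactly.

\emph{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\geq\sigma_2\geq\cdots$ for singular values, padded with zeros. The normalized Ky Fan norm $\kn{M}\define\frac1k\sum_{i\leq k}\sigma_i(M)$ satisfies
\[
\kn{AMB}\leq\|A\|\,\kn{M}\,\|B\|,\qquad
\sigma_k(M)\leq\kn{M}\leq\min\{\|M\|,\,k^{-1/2}\|M\|_F\}.
\]
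A \emph{projection} is an idempotent matrix $T$, and $\Pi[T]$ is the orthogonal projector onto its range. The closed right half-plane, including $\infty$, is $\Cp$. We identify it with the closed unit disc through $z=(1-s)/(1+s)$. The rank of a rational matrix is its normal rank. The orthogonal group $\mathsf{O}(n)$ carries its Haar probability measure, and logarithms are natural.

\section{Review: Closed-Loop Maps and Output Regulation}

\subsection{General Problem Formulation}

Consider $n$ agents, each with $m$ control inputs and $r$ measured errors, and set $d\define m+r$. We order the signals so that $(e,u)\in\complex^d\otimes\complex^n$. The plant $e=Pu$ is any strictly proper real-rational $rn\times mn$ matrix; it may be unstable and of any order. A controller $u=-Ce$ is any proper real-rational $mn\times rn$ matrix. The closed-loop map is
\begin{equation}\label{eq:T}
T(P,C)\define\begin{bmatrix}I\\-C\end{bmatrix}(I+PC)^{-1}\begin{bmatrix}I&-P\end{bmatrix},
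\end{equation}
and $C$ internally stabilizes $P$ if and only if $T(P,C)$ is stable.

Let $\Lambda$ be the set of exosystem eigenvalues, a finite subset of the imaginary axis which is closed under conjugation. A stable closed loop $T$ is \emph{regulating} if
\begin{equation}\label{eq:Reg}
\begin{bmatrix}I_{rn}&0\end{bmatrix}T(\lambda)=0\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
This says that input and output disturbances at these frequencies leave no steady-state error. The choice $\Lambda=\emptyset$ gives plain stabilization.

\subsection{Closed Loops as Projections}\label{sec:Proj}

The graphs $\G_P(s)\define\{(P(s)u,u)\}$ and $\G_C(s)\define\{(e,-C(s)e)\}$ extend continuously to the poles of $P$ and $C$. We let $\Pi_C(s)$ be the orthogonal projector onto $\G_C(s)$. If $C$ is stabilizing, then \eqref{eq:T} is the projection onto $\G_C(s)$ along $\G_P(s)$ for each $s\in\Cp$; see \cite{DGS}.

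Conversely, let $T$ be a stable real-rational projection with kernel $\G_P(s)$ on $\Cp$. Since $P(\infty)=0$, it has the form
\begin{equation}\label{eq:Infty}
T(\infty)=\begin{bmatrix}I&0\\ \ast&0\end{bmatrix}.
\end{equation}
Hence $C=-T_{21}T_{11}^{-1}$ is proper, its graph is $\ran T$, and $T=T(P,C)$. We may therefore work with projections throughout. The following facts are proved in the appendix.

\begin{lemma}[\bf Calculus of projections]\label{Lem:Proj}
Let $T,T'$ be projections of the same size.
\begin{enumerate}
\item[(i)] $\|\Pi[T]-\Pi[T']\|\leq\|T-T'\|$.
\item[(ii)] If $\ker T=\ker T'$, then $T-T'=(I-T')(\Pi[T]-\Pi[T'])T$, and every convex combination of $T$ and $T'$ is a projection with the same kernel.
\item[(iii)] If $\|T\|\leq\gamma$ and $\|\Delta\|\leq1/(2\gamma)$, then
\[
T_\Delta\define T+(I-T)\Delta T(I+\Delta T)^{-1}
\]
is the projection with kernel $\ker T$ and range $(I+\Delta)\ran T$, and $\|T_\Delta\|\leq3\gamma$.
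\end{enumerate}
\end{lemma}

In particular, the regulating closed loops of a given plant form a convex set.

\section{The Complexity--Performance Trade-Off}

\subsection{Problem Statement}

We regard $P$ as the network in \emph{modal coordinates}, although no decoupling is assumed. The physical plant is
\[
P^U\define(I_r\otimes U)\,P\,(I_m\otimes U)^\T,
\]
where the \emph{orientation} $U$ is Haar distributed on $\mathsf{O}(n)$. For example, identical agents coupled through $UXU^\T$, with $X$ any fixed real matrix, have this form. Networks coupled through orthogonally invariant random matrices are mixtures of such models.

We define $C^U$ in the same way and write $\hat U\define I_d\otimes U$. When $C$ is applied to $P^U$, the closed loop in modal coordinates is $\hat U^\T T(P^U,C)\hat U=T(P,C^{U^\T})$. Given a set $\Spec$ of closed loops of $P$, we say that $C$ \emph{meets $\Spec$ at $U$} if this map belongs to $\Spec$.

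\begin{definition}[\bf Regular specification]\label{Def:Spec}
Let $\gamma\geq1$. A stable transfer matrix $F$ is \emph{$\gamma$-regular} if
\[
\|F(s)\|\leq\gamma,\qquad \|\tfrac{\mathrm{d}}{\mathrm{d}s}F(s)\|\leq\gamma\,|1+s|^{-2}\qquad\text{whenever }\mathrm{Re}\,s\geq0 .
\]
A \emph{$\gamma$-regular specification} is a convex set $\Spec$ of $\gamma$-regular regulating closed loops of $P$. We let $\Spec_\delta$ be the set of all regulating closed loops of $P$ within $\mathcal{H}_\infty$ distance $\delta$ of an element of $\Spec$.
\end{definition}

A $\gamma$-regular function is $\gamma$-Lipschitz in $z$. Regularity holds with $\gamma$ independent of $n$ whenever the closed loops have realizations with uniformly bounded matrices and uniform exponential decay. To it one may add any convex constraints, such as $\mathcal{H}_2$ bounds, $\mathcal{H}_\infty$ bounds or step response envelopes. From now on, $K$ denotes a constant which depends only on $(\gamma,m,r)$ and may change from line to line.

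\begin{definition}[\bf Information complexity]
For a set $\Spec$ of closed loops of $P$, $\I(\Spec)$ is the infimum of the mutual information between $U$ and $C$, over all random controllers $C$ which meet $\Spec$ at $U$ on a Borel set of pairs $(U,C)$ of probability at least $1/2$.
\end{definition}

The designer is given $P$ for free, and only information about $U$ is counted. By the data processing inequality, a lower bound on $\I(\Spec)$ applies to every experiment and every design algorithm.

To measure wiring, define a \emph{diagram with $N$ blocks} as a signal-flow graph with $N$ branches, each carrying a scalar real-rational transfer function of any order. The errors are injected at $rn$ nodes, the controls are read at $mn$ other nodes, and internal nodes are allowed. Thus $C=B_u^\T(I-H)^{-1}B_e$, where $H$ collects the branch gains, $\det(I-H)\not\equiv0$, and $B_e,B_u$ select the terminal nodes. Blocks are counted at the level of transfer functions. The diagram is \emph{direct} if every branch runs from an error to a control. Decentralized and sparse controllers are direct diagrams.

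\begin{definition}[\bf Coordination rank]
For a set $\Spec$ of closed loops of $P$, $\varrho(\Spec)$ is the least value of $\rank L$ over all $m\times r$ controllers $c$ and all $L$ such that $T(P,c\otimes I_n+L)\in\Spec$. It is $\infty$ if $\Spec$ is empty.
\end{definition}

Note that $(c\otimes I_n+L)^U=c\otimes I_n+L^U$. By a rank factorization of $L^U$, this controller is a diagram with at most $mrn+dn\rank L$ blocks, for every $U$.

\begin{problem}[\bf Complexity of a specification]
Given $P$ and a regular specification $\Spec$, determine the information and the number of blocks needed to meet $\Spec$.
\end{problem}

\subsection{Averaging over Orientations}

We use one result on concentration of measure \cite[Thm.~5.17]{Meckes}. If $V$ is uniform on either connected component of $\mathsf{O}(n)$, and $f$ is real-valued and $a$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:Conc}
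\mathbb{P}\big(|f(V)-\EE f(V)|\geq t\big)\leq2\exp\big(-(n-2)t^2/(24a^2)\big).
\end{equation}

For a matrix $M$ made of $d\times d$ blocks $M_{ab}$ of size $n\times n$, define its \emph{agent average} $\tau(M)\in\complex^{d\times d}$ by $\tau(M)_{ab}\define\frac1n\Tr M_{ab}$. For $k\leq n$ we have
\begin{equation}\label{eq:Tau}
|\tau(M)_{ab}|\leq\|M\|_{(n)}\leq\kn{M}.
\end{equation}
In this subsection and the next, the accuracy parameter $\eta$ satisfies
\begin{equation}\label{eq:Eta}
0<\eta\leq\eta^\star,\qquad n\geq4\eta^{-4},
\end{equation}
where $\eta^\star\leq1/(2\gamma)$ is a sufficiently small constant depending only on $(\gamma,m,r)$. Our first key result concerns a single frequency.

\begin{lemma}[\bf Averaged closed loops are nearly local]\label{Lem:Avg}
Let $1\leq k\leq n$. Let $U$ be uniform on a closed subset $\Omega$ of one component of $\mathsf{O}(n)$, with relative measure at least $\exp(-\eta^4nk)$. Let $T=T_U$ be a measurable family of $dn\times dn$ projections with a common kernel and $\|T_U\|\leq\gamma$. Suppose that a fixed orthogonal projector $\Pi_*$ satisfies
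\[
\kn{\Pi[T_U]-\hat U^\T\Pi_*\hat U}\leq2\eta^2\qquad\text{for all }U\in\Omega .
\]
Then the mean $\bar T\define\EE T$ satisfies $\kn{\bar T-(\tau(\bar T)\otimes I_n)\bar T}\leq K\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: Concentration.} Call a pair $(V,R)$ \emph{compatible} if $V$ lies in the component containing $\Omega$, and $R$ is a projection with the common kernel such that $\|R\|\leq3\gamma$ and $\kn{\Pi[R]-\hat V^\T\Pi_*\hat V}\leq2\eta^2$. By Lemma~\ref{Lem:Proj}(ii), there is $K_0=K_0(\gamma,d)$ such that any two compatible pairs satisfy
\begin{equation}\label{eq:Coarse}
\kn{R-R'}\leq K_0\big(k^{-1/2}\|V-V'\|_F+\eta^2\big).
\end{equation}
Let $\varphi$ be a real-valued, real-linear functional with $|\varphi(M)|\leq\kn{M}$, and define
\[
f(W)\define\inf\big\{\varphi(R)+K_0k^{-1/2}\|W-V\|_F\;:\;(V,R)\text{ compatible}\big\}.
\]
Then $f$ is $K_0k^{-1/2}$-Lipschitz on the whole component; let $\bar f$ be its mean there. By \eqref{eq:Coarse}, $|f(V)-\varphi(R)|\leq K_0\eta^2$ for every compatible pair.

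Now let $(V,R)$ be a random compatible pair, with $V$ uniform on some set of relative measure at least $\exp(-\eta^4nk)$. From \eqref{eq:Conc} and $(nk)^{-1/2}\leq\eta^2$ we obtain
\begin{equation}\label{eq:Mean}
\EE|\varphi(R)-\bar f|\leq K_0\eta^2+\int_0^\infty\min\big\{1,\,2e^{nk(\eta^4-t^2/K)}\big\}\,\mathrm{d}t\leq K\eta^2 .
\end{equation}
Apply this to $(U,T)$, taking for $\varphi$ the real and imaginary parts of the entries of $\tau$, as \eqref{eq:Tau} permits. This gives
\begin{equation}\label{eq:TauConc}
\EE\|\tau(T)-\tau(\bar T)\|\leq K\eta^2 .
\end{equation}

\emph{Step 2: A small rotation.} Let $A$ be a real skew-symmetric $n\times n$ matrix with $\|A\|\leq1$. Put $\hat A\define I_d\otimes A$ and $\Delta\define e^{\eta\hat A}-I$, so that $\|\Delta\|\leq\eta$. By Lemma~\ref{Lem:Proj}(iii), $\Pi[T_\Delta]=e^{\eta\hat A}\Pi[T]e^{-\eta\hat A}$, and hence $(Ue^{-\eta A},T_\Delta)$ is compatible. Its first entry is uniform on a translate of $\Omega$.

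Thus \eqref{eq:Mean} holds for both $T$ and $T_\Delta$, with the same $\bar f$. Since $\varphi$ is arbitrary, $\kn{\EE(T_\Delta-T)}\leq K\eta^2$. The formula for $T_\Delta$ also gives $\|T_\Delta-T-\eta(I-T)\hat AT\|\leq K\eta^2$. Dividing by $\eta$ and using homogeneity in $A$, we conclude that
\begin{equation}\label{eq:SD}
\kn{\EE[(I-T)\hat AT]}\leq K\eta\|A\|\qquad\text{for every real skew-symmetric }A .
\end{equation}

\emph{Step 3: Averaging over rotations.} Take $A=(Z-Z^\T)/\sqrt{2n}$, where $Z$ has independent standard Gaussian entries and is independent of $U$. Then $\EE\|A\|^2$ is bounded by an absolute constant, and $\EE A_{ij}A_{i'j'}=(\delta_{ii'}\delta_{jj'}-\delta_{ij'}\delta_{ji'})/n$. Therefore, for any fixed $M$,
\[
\EE_A[\hat A^\T M\hat A]=\tau(M)\otimes I_n-\tfrac1nM^\natural ,
\]
where $M^\natural$ is obtained by transposing each block of $M$, so that $\|M^\natural\|\leq d\|M\|$. Multiply the matrix in \eqref{eq:SD} on the left by $\hat A^\T$ and average over $A$. The result is
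\[
\kn{\EE[T-(\tau(T)\otimes I_n)T]}\leq K\eta+K/n\leq K\eta .
\]
By \eqref{eq:TauConc}, replacing $\tau(T)$ with $\tau(\bar T)$ changes the left side by at most $K\eta^2$.
\end{proof}

The lemma says that the range of $\bar T$ is almost fixed by an operator which acts identically on every agent. The closed loop of $c\otimes I_n$ has this property exactly.

\subsection{Construction of the Controller}

We next convert the approximate identity into an actual controller. Fix $J\leq7/\eta$ points $s_1,\ldots,s_J$ on the imaginary axis whose images are $\eta$-dense in the circle $|z|=1$.

\begin{proposition}[\bf Reduction to local plus low rank]\label{Prop:Red}
Let $\Spec$ be a $\gamma$-regular specification and let $k\geq1$ be an integer. Let $\Omega\subset\mathsf{O}(n)$ have outer measure at least $\exp(-\eta^4nk)$. Suppose that for each $U\in\Omega$ a controller $C_U$ meets $\Spec$ at $U$, and that
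\begin{equation}\label{eq:Cell}
\kn{\Pi_{C_U}(s_j)-\Pi_{C_{U'}}(s_j)}\leq\eta^2\qquad\text{for all }U,U'\in\Omega\text{ and all }j .
\end{equation}
Then $\varrho(\Spec_{K\eta})\leq K(k-1)/\eta$.
\end{proposition}

\begin{proof}
The set $\Spec$ is nonempty, so $\varrho(\Spec)\leq rn$. We may therefore assume $k\leq n$.

\emph{Step 1: The averaged closed loop.} Restrict $\Omega$ to a component of $\mathsf{O}(n)$ in which its relative outer measure is at least $\exp(-\eta^4nk)$, and let $U$ be uniform on its closure $\bar\Omega$. By compactness, there is a Borel map $\pi:\bar\Omega\to\Omega$ with finite range and $\|\pi(U)-U\|\leq\eta^2/2$. Let $T_U\in\Spec$ be the closed loop, in modal coordinates, of the controller $C_{\pi(U)}$ at the orientation $\pi(U)$. The mean $\bar T\define\EE T_U$ is a finite convex combination, so $\bar T\in\Spec$. Define
\[
E_0\define\tau(\bar T),\qquad D_0\define\bar T-(E_0\otimes I_n)\bar T .
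\]
Fix any $U_0\in\Omega$. By \eqref{eq:Cell}, Lemma~\ref{Lem:Avg} applies to $T_U(s_j)$ with $\Pi_*=\Pi_{C_{U_0}}(s_j)$. Hence $\kn{D_0(s_j)}\leq K\eta$ for all $j$.

Let $\Gamma$ be the real orthogonal projector onto the span of the real and imaginary parts of the first $k-1$ right singular vectors of all the matrices $D_0(s_j)$. Then $\rank\Gamma\leq2J(k-1)$, and $\|D_0(s_j)(I-\Gamma)\|\leq\sigma_k(D_0(s_j))\leq K\eta$. Moreover $\tau(D_0)=E_0-E_0^2$, which by \eqref{eq:Tau} has norm at most $K\eta$ at each $s_j$. Since $D_0$ is stable and $K$-Lipschitz in $z$, the maximum principle yields
\begin{equation}\label{eq:Small}
\|D_0(I-\Gamma)\|_\infty\leq K\eta,\qquad\|E_0^2-E_0\|_\infty\leq K\eta .
\end{equation}

\emph{Step 2: The local controller.} Let $\mathfrak{A}$ be the real Banach algebra of $d\times d$ matrix functions which are continuous on $|z|\leq1$, analytic inside, and real for real $z$. For $\eta^\star$ small, the binomial series defines
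\[
E_1\define\tfrac12I+\big(E_0-\tfrac12I\big)\big(I+4(E_0^2-E_0)\big)^{-1/2}\in\mathfrak{A}.
\]
Since $(E_1-\frac12I)^2=\frac14I$, this is a projection. The series also shows that $E_1-E_0=(E_0^2-E_0)Y$ with $\|Y\|_\infty\leq K$. Three facts follow:
\begin{itemize}
\item $\|E_1-E_0\|_\infty\leq K\eta$, by \eqref{eq:Small};
\item $E_1(\infty)=E_0(\infty)$, because $E_0(\infty)$ has the form \eqref{eq:Infty} and is already a projection;
\item $[\,I_r\;\;0\,]E_1(\lambda)=0$ for $\lambda\in\Lambda$, because $E_0$ inherits this property from \eqref{eq:Reg}.
\end{itemize}

We now make $E_1$ rational. Two sufficiently close projections $Q,Q'\in\mathfrak{A}$ are similar, through the invertible element $Q'Q+(I-Q')(I-Q)$. The path $t\mapsto E_1(tz)$, $t\in[0,1]$, is continuous in $\mathfrak{A}$. Hence $E_1=GE_*G^{-1}$, with $E_*$ a constant real projection and $G$ invertible in $\mathfrak{A}$.

Approximate $G$ uniformly by a real polynomial $\tilde G$ in $z$. After adding a small interpolating polynomial, we may assume $\tilde G=G$ on $\Lambda\cup\{\infty\}$. For a good enough approximation, $E\define\tilde GE_*\tilde G^{-1}$ is a stable real-rational projection which has all three properties above. By its form at $\infty$, it has rank $r$, and its range is the graph of the proper controller $c\define-E_{21}E_{11}^{-1}$.

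\emph{Step 3: The low-rank correction.} Set
\[
D\define\bar T-(E\otimes I_n)\bar T,\qquad\Delta\define-D(I-\Gamma).
\]
By \eqref{eq:Small} and Step 2, $\|\Delta\|_\infty\leq K\eta\leq1/(2\gamma)$. By Lemma~\ref{Lem:Proj}(iii), $\bar T_\Delta$ is a stable real-rational projection with kernel $\G_P$, and $\|\bar T_\Delta-\bar T\|_\infty\leq K\eta$. By Section~\ref{sec:Proj}, it equals $T(P,C)$ for a stabilizing controller $C$ with $\G_C=(I+\Delta)\ran\bar T$.

At $\lambda\in\Lambda$, the first $rn$ rows of both $\bar T$ and $E\otimes I_n$ vanish. The same is then true of $\Delta$, and hence of every vector in $\G_C(\lambda)$. Thus \eqref{eq:Reg} holds, and $T(P,C)\in\Spec_{K\eta}$.

Finally, if $x\in\ran\bar T(s)\cap\ker\Gamma$, then
\[
(I+\Delta)x=x-Dx=(E\otimes I_n)x\in\G_{c\otimes I_n}(s).
\]
Since $I+\Delta$ is invertible, the graphs of $C$ and $c\otimes I_n$ share a subspace of dimension at least $rn-\rank\Gamma$. It follows that $\rank(C-c\otimes I_n)\leq\rank\Gamma\leq14(k-1)/\eta$.
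\end{proof}

\subsection{Information and Wiring Requirements}

We need two covering estimates, whose proofs are in the appendix.

\begin{lemma}[\bf Covering bounds]\label{Lem:Cover}
Let $0<\eta\leq1/2$.
\begin{enumerate}
\item[(i)] The $dn\times dn$ matrices of norm at most $1$ and rank at most $2k$ can be partitioned into at most $(K/\eta)^{Knk}$ Borel sets of diameter at most $\eta$ in the spectral norm.
\item[(ii)] Fix the graph of a diagram with $N$ blocks. Let $q=(n+1)^N$, or $q=\binom{N+rn^2}{N}$ if the diagram is direct. If $\log(2q)\leq\eta^4nk/8$, then the projectors $\Pi_C(s)$, over all choices of the blocks and all $s$, are covered by $2q$ sets of diameter at most $\eta^2$ in $\kn{\cdot}$.
\end{enumerate}
\end{lemma}

We also record a simple fact. If $C=c\otimes I_n+L$ with $\rank L=k$, then for every $s$,
\begin{equation}\label{eq:Share}
\dim\big(\G_C(s)\cap(\G_c(s)\otimes\complex^n)\big)\geq rn-k,\qquad
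\rank\big(\Pi_C(s)-\Pi_c(s)\otimes I_n\big)\leq2k .
\end{equation}
This is clear away from the poles, and extends to them by continuity. We can now state the main result.

\begin{theorem}[\bf Information is equivalent to coordination rank]\label{Thm:Info}
There is $K=K(\gamma,m,r)$ such that, for every $\delta\in(0,1)$, every $n\geq K\delta^{-4}$, every strictly proper plant $P$ and every $\gamma$-regular specification $\Spec$,
\begin{align}
n\,\varrho(\Spec_\delta)&\leq K\delta^{-5}\,\I(\Spec),\label{eq:Lower}\\
\I(\Spec_\delta)&\leq K\delta^{-3}\,n\,\varrho(\Spec).\label{eq:Upper}
\end{align}
Moreover, if $\Spec$ is nonempty, there is a list of at most $\exp(K\delta^{-3}n\varrho(\Spec))$ controllers such that, at every orientation, one of them meets $\Spec_\delta$.
\end{theorem}

\begin{proof}
Let $\eta$ be a sufficiently small constant multiple of $\delta$. We may then assume \eqref{eq:Eta}.

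\emph{Proof of \eqref{eq:Lower}.} Let a random controller succeed with probability at least $1/2$ and have mutual information $B<\infty$ with $U$. Let $p$ be the probability of the same success event when $U$ and $C$ are drawn independently from their marginals. Data processing for relative entropy gives $B\geq\frac12\log(1/p)-\log2$. By Fubini's theorem, some fixed controller therefore meets $\Spec$ on a set $\Omega$ of measure at least $\frac14e^{-2B}$.

Apply Proposition~\ref{Prop:Red} with this one controller and
\[
k=\big\lceil(2B+\log4)/(\eta^4n)\big\rceil .
\]
If $k\geq2$, then $2B+\log4>\eta^4n\geq4$, and so $\log4\leq2B$. In all cases $k-1\leq4B/(\eta^4n)$. Hence $\varrho(\Spec_\delta)\leq K\eta^{-5}B/n$, and we take the infimum over $B$.

\emph{Proof of \eqref{eq:Upper}.} Let $C=c\otimes I_n+L$ have $T(P,C)\in\Spec$ and $\rank L=k=\varrho(\Spec)$. By \eqref{eq:Share}, the matrix
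\[
\hat U\Pi_C(s)\hat U^\T-\Pi_c(s)\otimes I_n
\]
has rank at most $2k$ and norm at most $1$. Choose at most $K\eta^{-2}$ points which are $\eta$-dense in the closed disc, and apply Lemma~\ref{Lem:Cover}(i) at each of them. This partitions $\mathsf{O}(n)$ into at most $\exp(K\eta^{-3}nk)$ Borel cells. By Lemma~\ref{Lem:Proj}(i), $\Pi_C$ is $\gamma$-Lipschitz in $z$. Hence any $U,V$ in the same cell satisfy
\[
\|\hat U\Pi_C(s)\hat U^\T-\hat V\Pi_C(s)\hat V^\T\|\leq K\eta\qquad\text{for all }s\in\Cp .
\]

Select one $V$ from each cell, and use the controller $C^V$ throughout that cell. In the modal coordinates of $P^U$, the projector $\Pi'$ onto its graph is within $K\eta$ of $\Pi_C$. Apply Lemma~\ref{Lem:Proj}(iii) at each $s$, with $\Delta=\Pi'-\Pi_C$. The resulting closed loop is within $K\eta$ of $T(P,C)$ on all of $\Cp$. It is rational and bounded there, hence stable. It is regulating, because the inclusion $\G_C(\lambda)\subset\{0\}\times\complex^{mn}$ is unaffected by rotations. Finally, the mutual information is at most the logarithm of the number of cells.
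\end{proof}

Since $\varrho$ is an integer, \eqref{eq:Lower} has a notable special case. Whatever can be achieved with fewer than $\delta^5n/K$ nats can be achieved, to within $\delta$, by $n$ copies of one local controller.

The bound also limits experiments. Suppose that $P$ is stable with bounded gain. Suppose also that each frequency response experiment uses an input vector of norm at most $\sqrt n$, and that each sensor has independent unit-variance Gaussian noise. Each experiment then yields $\mathcal{O}(n)$ nats, even if it is chosen adaptively. The number of experiments needed to meet $\Spec$ is thus at least of order $\delta^5\varrho(\Spec_\delta)$.

In the next result the designer knows $U$ exactly, and may choose both the graph of the diagram and its blocks accordingly.

\begin{theorem}[\bf Universality of local plus low rank]\label{Thm:Wiring}
Let $\delta,n,P,\Spec$ be as in Theorem~\ref{Thm:Info}, and let $1\leq N\leq n^2$. Suppose that the set of orientations at which some diagram with at most $N$ blocks meets $\Spec$ has outer measure at least $e^{-N}$. Then
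\[
n\,\varrho(\Spec_\delta)\leq K\delta^{-6}N\log n .
\]
Consequently, at every orientation, $\Spec_\delta$ is met by a local-plus-low-rank diagram with at most $mrn+K\delta^{-6}N\log n$ blocks. If the given diagrams are direct, $\log n$ may be replaced by $\log(en^2/N)$.
\end{theorem}

\begin{proof}
Choose $\eta$ as before, and let $\ell\geq1$ denote the relevant logarithm. Since blocks may be zero, we may assume that there are exactly $N$ of them. A diagram uses at most $dn+2N$ nodes, so there are at most $(dn+2N)^{2N}$ graphs to consider. In the direct case, $\binom{mrn^2}{N}$ graphs suffice. In both cases, the number of graphs and the number $2q$ of Lemma~\ref{Lem:Cover}(ii) are at most $e^{KN\ell}$.

Set $k=\lceil K_1\eta^{-5}N\ell/n\rceil$, where $K_1=K_1(\gamma,m,r)$ is large enough for Lemma~\ref{Lem:Cover}(ii) to apply. For each successful orientation $U$, pick a successful diagram $C_U$. Classify $U$ by the graph of $C_U$, and by covering sets which contain $\Pi_{C_U}(s_1),\ldots,\Pi_{C_U}(s_J)$. There are at most $e^{KN\ell/\eta}$ classes. For $K_1$ large, one class therefore has outer measure at least
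\[
e^{-N-KN\ell/\eta}\geq\exp(-\eta^4nk).
\]
This class satisfies \eqref{eq:Cell}, and Proposition~\ref{Prop:Red} gives $\varrho(\Spec_\delta)\leq K\eta^{-6}N\ell/n$.
\end{proof}

\section{Application: Tuning Regulators and Modal Networks}

We now bound the coordination rank for two classes of plants. In both, we use the fact that the local controller inherits the smoothness of the closed loop. Suppose that $C=c\otimes I_n+L$ has $T(P,C)\in\Spec_\delta$ and $k=\rank L<n/4$. By \eqref{eq:Share}, $(\Pi_c(s)-\Pi_c(s'))\otimes I_n$ differs from $\Pi_C(s)-\Pi_C(s')$ by a matrix of rank less than $n$. Its largest singular value has multiplicity at least $n$, so Lemma~\ref{Lem:Proj}(i) gives
\begin{equation}\label{eq:Local}
\|\Pi_c(s)-\Pi_c(s')\|\leq\|\Pi_C(s)-\Pi_C(s')\|\leq\gamma|z-z'|+2\delta .
\end{equation}

\subsection{Integral Control of Reciprocal Plants}

Let $m=r=1$ and $\Lambda=\{0\}$. With a gain proportional to the tuning parameter $\epsilon$, the SGTR is then the integral controller $\epsilon F/s$ \cite{Davison,CSP}. Let $\mathscr{R}_\gamma$ be the specification consisting of all $\gamma$-regular regulating closed loops. The next result identifies what replaces the sign of the DC gain in the single-loop tuning rule.

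\begin{corollary}[\bf Optimality of the SGTR]\label{Cor:SGTR}
Let $P=P^\T$ be strictly proper and $M$-regular, with $\|P(0)^{-1}\|\leq M$. Let $\nu$ be the smaller of the numbers of positive and of negative eigenvalues of $P(0)$. There is $\gamma_0=\gamma_0(M)$, and for each $\gamma\geq\gamma_0$ a constant $K'=K'(\gamma,M)$, such that for $n\geq K'$,
\[
n\nu/K'\leq\I(\mathscr{R}_\gamma)\leq K'n\nu .
\]
The upper bound is achieved by an SGTR with a quantized gain matrix. Moreover, an SGTR with at most $n+2n\nu$ blocks meets $\mathscr{R}_\gamma$ at every orientation. Diagrams that meet it with probability at least $1/2$ need at least $n\nu/(K'\log n)$ blocks.
\end{corollary}

\begin{proof}
\emph{Upper bounds.} Write $G=P^U$, and let $F$ be the matrix sign of $G(0)$. Then $F=\pm(I-2Q)$ for an orthogonal projector $Q$ of rank $\nu$, which gives the block count. Also $G(0)F\succeq I/M$. By Lemma~\ref{Lem:Cover}(i), there is a fixed list of $e^{K'n\nu}$ orthogonal matrices which always contains some $\tilde F$ with $\|\tilde F-F\|\leq1/(2M^2)$. We show that any such $\tilde F$, including $F$ itself, works.

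Take $C=\epsilon\tilde F/s$ with $\epsilon=1/(8M^3)$, and let $\mathrm{Re}\,s\geq0$. If $|s|\leq2\epsilon M$, then $\|G(s)-G(0)\|\leq1/(4M)$, so the Hermitian part of $sI+\epsilon G(s)\tilde F$ is at least $\epsilon/(4M)$. If $|s|\geq2\epsilon M$, its least singular value is at least $|s|/2$. Hence $Y\define(sI+\epsilon G\tilde F)^{-1}$ is stable, and $|1+s|\,\|Y(s)\|$ is bounded in terms of $M$.

Since $\frac{\mathrm{d}Y}{\mathrm{d}s}=-Y(I+\epsilon\frac{\mathrm{d}G}{\mathrm{d}s}\tilde F)Y$, the function $Y$ is regular with a constant depending only on $M$. Now
\[
(I+GC)^{-1}=sY=I-\epsilon G\tilde FY,\qquad C(I+GC)^{-1}=\epsilon\tilde FY .
\]
Thus $T(G,C)$ is regulating and $\gamma_0(M)$-regular.

\emph{Lower bounds.} By Theorems~\ref{Thm:Info} and~\ref{Thm:Wiring}, it suffices to show that $\nu\leq K'\varrho((\mathscr{R}_\gamma)_\delta)$ for some $\delta=\delta(\gamma,M)\in(0,1)$. Let $C=c\otimes I_n+L$ have closed loop $T\in(\mathscr{R}_\gamma)_\delta$, and put $k=\rank L$. If $k\geq n/4$ then $\nu\leq2k$, so assume $k<n/4$.

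For real $s\in[0,\infty]$, let $(\alpha(s),-\beta(s))$ be a continuous real unit vector spanning $\G_c(s)$, with $\alpha(\infty)>0$. By \eqref{eq:Reg} and \eqref{eq:Share}, $\alpha(0)=0$. The real symmetric matrix
\[
W(s)\define\alpha(s)I+\beta(s)P(s)
\]
is therefore positive definite at $\infty$, and equals $\pm P(0)$ at $0$.

By \eqref{eq:Share}, $(\alpha x,-\beta x)\in\G_C(s)$ for all $x$ in a subspace of codimension at most $k$. This vector differs from $(Wx,0)$ by an element of $\G_P(s)$, so it is the image of $(Wx,0)$ under $T(s)$. Hence $\|x\|\leq(\gamma+1)\|Wx\|$ on that subspace. It follows that at most $k$ eigenvalues of $W(s)$ lie in $(-b,b)$, where $b=1/(\gamma+1)$.

By \eqref{eq:Local} and the regularity of $P$, for $\delta$ small we can split $[0,\infty]$ into at most $K'$ intervals on each of which $W$ varies by less than $b$. By Weyl's inequality, the number of negative eigenvalues changes by at most $k$ across each interval. Thus $\nu\leq K'k$.
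\end{proof}

For $\nu=0$ no information about the orientation is needed, as in the single-loop rule. Each eigenvalue of the minority sign costs order $n$ nats, and no increase in controller order reduces this cost. The example also shows that the random orientation cannot be dropped from Theorem~\ref{Thm:Wiring}. If $P$ is diagonal and $U=I$, then $n$ blocks suffice whatever the value of $\nu$.

\subsection{Simultaneous Control of Modes}

Suppose now that $P$ decouples into $r\times m$ modes $p_1,\ldots,p_n$, as happens for identical agents with symmetric coupling. For $\mu\geq1$, let $\nu(\mu)$ be the least number of modes that must be discarded so that one controller $c$ stabilizes every remaining mode with $\|T(p_i,c)\|_\infty\leq\mu$.

\begin{corollary}[\bf Necessity of simultaneous control]\label{Cor:Modal}
Let $\Spec$ be a $\gamma$-regular specification for such a plant, and suppose that $\|T\|_\infty\leq\mu\leq\gamma$ for all $T\in\Spec$. For each $\xi>0$ there is $K'=K'(\gamma,m,r,\xi)$ such that $n\,\nu(\mu+\xi)\leq K'\I(\Spec)$ whenever $n\geq K'$.
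\end{corollary}

\begin{proof}
Let $C=c\otimes I_n+L$ have closed loop $T\in\Spec_\delta$ and $\rank L=k$. By \eqref{eq:Lower}, it suffices to show that $\nu(\mu+\xi)\leq K'k$ for a suitable $\delta$. We may assume $k<n/4$.

Let $b_i(s)$ be the least distance from a unit vector $w_i\in\G_c(s)$ to $\G_{p_i}(s)$, so that $\|T(p_i,c)(s)\|=1/b_i(s)$. Fix $s$, and consider the modes with $b_i(s)<1/(\mu+\delta)$. Their minimizing vectors $w_i$, each placed in its own mode, span a subspace of $\G_c(s)\otimes\complex^n$. Every unit vector in this subspace is at distance less than $1/(\mu+\delta)$ from $\G_P(s)$. Since $\|T(s)\|\leq\mu+\delta$, the subspace meets $\G_C(s)$ only at zero. By \eqref{eq:Share}, there are at most $k$ such modes.

Discard these modes at each of $K\delta^{-2}$ points which are $\delta$-dense in the closed disc. Lemma~\ref{Lem:Proj}(i), applied to $I-T_0$ for any $T_0\in\Spec$, shows that the graphs $\G_{p_i}$ are $\gamma$-Lipschitz in $z$. Together with \eqref{eq:Local}, this gives $b_i\geq1/(\mu+\delta)-K\delta$ on $\Cp$ for every remaining mode. For $\delta$ small, this is at least $1/(\mu+\xi)$.
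\end{proof}

As an illustration, take $\Lambda=\emptyset$ and $p_i=g_ip$, where
\[
p(s)=\frac{s-2}{(s-1)(s+1)}
\]
and the gains $g_i$ are equally spaced in $[1,\chi]$. By the optimal gain margin theorem \cite{Tannenbaum}, one controller stabilizes $gp$ for all $g\in[1,\chi]$ if $\chi<4$, and none does if $\chi>4$. For $\chi<4$, identical local controllers thus give regular closed loops, uniformly in $n$, with no information about $U$.

For $\chi>4$, every $c$ fails at some $g\in[1,\chi]$. By the small-gain theorem, it then misses the bound $\mu$ on every mode with $|g_i-g|<1/\mu$, which is a fixed fraction of the modes. By Corollary~\ref{Cor:Modal}, any LTI design with a fixed regularity bound needs at least order $n^2$ nats.

\section{Conclusions}

For randomly oriented networks and regular convex specifications, we have shown that the information needed for LTI control is proportional to $n$ times the coordination rank, up to a slack in the specification. Up to a logarithm and the cost of the local loops, the same rank governs the wiring. For reciprocal plants under constant disturbances, the single-gain tuning regulator attains the resulting bound.

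The results have several limits. The powers of $\delta$ have not been optimized. Computing the coordination rank remains a nonconvex problem, which contains simultaneous stabilization. The upper bound \eqref{eq:Upper} describes which information suffices, but does not supply experiments that collect it. Time-varying and nonlinear controllers are not covered, and it would be valuable to replace the random orientation with a checkable deterministic condition.

\appendix
\section{Supplementary Proofs}

\begin{proof}[Proof of Lemma~\ref{Lem:Proj}]
Write $\Pi=\Pi[T]$ and $\Pi'=\Pi[T']$.

(i) We have $(I-\Pi')\Pi=(I-\Pi')(T-T')\Pi$, and likewise with the roles exchanged. The claim follows from the identity $\|\Pi-\Pi'\|=\max\{\|(I-\Pi')\Pi\|,\|(I-\Pi)\Pi'\|\}$.

(ii) Equality of the kernels gives $T'T=T'$ and $TT'=T$. Hence $T-T'=(I-T')T$, and the formula follows from $\Pi T=T$ and $(I-T')\Pi'=0$. The same relations show that a convex combination $R$ satisfies $R^2=R$, $RT=R$ and $TR=T$. Thus $\ker R=\ker T$.

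(iii) The matrix $X=I+\Delta T$ satisfies $\|X\|\leq3/2$ and $\|X^{-1}\|\leq2$. It fixes $\ker T$ pointwise and acts as $I+\Delta$ on $\ran T$. Since $XT-TX=(I-T)\Delta T$, we have $T_\Delta=XTX^{-1}$, and all claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Cover}]
(i) Each such matrix is a product $XY^*$ of two contractions of size $dn\times2k$. The unit ball of a real normed space of dimension $4dnk$ has an $(\eta/4)$-net with at most $(12/\eta)^{4dnk}$ points. Apply this to $X$ and to $Y$.

(ii) We use a tensor power argument in the manner of \cite{Alon}. Replace the blocks with complex numbers $h\in\complex^N$ such that $\det(I-H)\neq0$. Up to signs, the Pl\"ucker coordinates of the graph of $C=B_u^\T(I-H)^{-1}B_e$ are the minors of $C$ of all orders. By the Schur complement formula, after multiplication by $\det(I-H)$ they become, up to signs, minors of
\[
\begin{bmatrix}I-H&B_e\\B_u^\T&0\end{bmatrix}.
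\]
The graph thus has a nonzero Pl\"ucker vector $v(h)$ which is affine in each coordinate of $h$. In the direct case, $v(h)$ also has total degree at most $rn$. Counting monomials shows that the vectors $v(h)^{\otimes n}$ span a space of dimension at most $q$.

Suppose that the projectors onto two such graphs are more than $\eta^2/2$ apart in $\kn{\cdot}$. Their principal angles $\theta_i$ then satisfy
\[
2\sum\nolimits_i\sin^2\theta_i=\|\Pi-\Pi'\|_F^2\geq k\eta^4/4 .
\]
The normalized Pl\"ucker vectors therefore satisfy $|\langle v,v'\rangle|^2=\prod_i\cos^2\theta_i\leq e^{-k\eta^4/8}$. For their $n$th tensor powers, this quantity is at most $e^{-nk\eta^4/8}\leq1/(2q)$.

Given $t$ pairwise separated graphs, let $X$ be the Gram matrix of these unit tensors. Since $\rank X\leq q$,
\[
t^2=(\Tr X)^2\leq q\,\|X\|_F^2\leq qt+t^2/2,
\]
and so $t\leq2q$. The closed balls of radius $\eta^2/2$ around a maximal separated family cover all these projectors, and hence also their limits. The limits include $\Pi_C(s)$ at $s=\infty$, and at the points where a block has a pole or $I-H(s)$ is singular.
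\end{proof}

\end{document}
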